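\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RSD}{R_\Sigma^{\text{SD-TIN}}}
\newcommand{\RTD}{R_\Sigma^{\text{TDMA-TIN}}}

\begin{document}

\title{Short Proofs of Two Results on Treating Interference as Noise in the Cellular Uplink}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Treating interference as noise (TIN) with Gaussian codes at full power achieves the sum-capacity of the 2-user Gaussian interference channel when interference is sufficiently weak. For a 2-user Gaussian multiple access channel (MAC) interfering with a point-to-point link, Chaaban and Sezgin showed that time division between the MAC users is at least as good as this naive scheme. It is strictly better if all powers are positive and the normalized cross gains of the two MAC users differ in magnitude. They also bounded the sum-capacity when the cross gain into the MAC receiver has magnitude at most one. Short proofs of both results are given here. The first is one application of Jensen's inequality. The second uses a rotation in place of the worst case noise lemma. The rotation also shows that, for positive powers, naive TIN is sub-optimal even when the two cross gains differ only in sign.
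\end{abstract}

\section{Introduction}
A receiver which treats interference as noise (TIN) makes no attempt to decode unwanted signals. In the noisy interference regime of the 2-user Gaussian interference channel (IC), this costs nothing in sum-rate \cite{SKC,MK,AV}. Does this remain true if one of the two links is replaced by a multiple access channel (MAC)?

Chaaban and Sezgin \cite{CS} studied this question for a MAC interfering with a point-to-point (P2P) channel, a network they call the PIMAC. Their main result is that naive TIN, with Gaussian codes at full power and successive decoding (SD-TIN), is strictly outperformed by time division with TIN (TDMA-TIN), provided that the powers are positive and the MAC users' normalized cross gains differ in magnitude. Their second result, \cite[Theorem 1]{CS}, is a sum-capacity upper bound for weak interference at the MAC receiver. The study was continued in \cite{GCDS}, which adds constant gap results, and TIN in larger uplink networks was considered in \cite{JC}.

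In this paper, we prove both results of \cite{CS} in their full generality. The original comparison treats the P2P rate as a function of the time sharing parameter. It finds a stationary point, checks the sign of the second derivative, and evaluates the minimum, with the differentiation left to the reader. We fix the schedule and vary the interference power instead. None of those steps is then needed.

The upper bound is a Z channel bound. Such bounds have been obtained from the entropy power inequality \cite{Costa,Sason}, from a genie that lets one receiver decode everything \cite{Kramer}, and, as in \cite{CS}, from the worst case noise lemma \cite{DC}. We keep the Fano step of \cite{CS} and finish with a rotation. The only extremal fact used is that the Gaussian distribution maximizes entropy for a given variance. Rotating two independent vectors is a familiar device, see \cite{GN,RioulEPI}, and the entropy inequality that it gives here is known. What we offer for these two results is the shorter derivation.

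Sections \ref{Model} and \ref{Schemes} define the network and the schemes. The two proofs are in Sections \ref{Comparison} and \ref{Upper}. Section \ref{Discussion} relates them to earlier arguments and treats cross gains of opposite sign, and Section \ref{Conclusion} concludes.

\section{System Model}
\label{Model}
With direct gains and noise variances normalized to one, the PIMAC is
\begin{align}
Y_1&=X_1+X_2+h_{31}X_3+Z_1,\\
Y_2&=h_{12}X_1+h_{22}X_2+X_3+Z_2.
\end{align}
The gains are real, and each $Z_j\sim\mathcal{N}(0,1)$ is i.i.d.\ over time and independent of the inputs. The three messages are independent and uniform. Transmitter $i$ maps its message, of rate $R_i$, to a codeword $X_i^n$ with $\E\|X_i^n\|^2\leq nP_i$. Receiver 1 wants messages 1 and 2, and receiver 2 wants message 3. The sum-capacity $C_\Sigma$ is the supremum of $R_\Sigma=R_1+R_2+R_3$ over sequences of codes with vanishing average error probability.

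Logarithms are natural, and $P_1,P_2,P_3>0$.\footnote{Positivity is needed only for the strict inequalities. If a power is zero, the time split in the proof of Theorem \ref{ThmComp} (any split, if $P_1=P_2=0$) gives exactly the SD-TIN sum-rate, and the proof of Theorem \ref{ThmUB} is unchanged.} We abbreviate $\gamma(x)=\frac12\log(1+x)$ and
\begin{gather*}
P=P_1+P_2,\qquad N=1+h_{31}^2P_3,\\
J=h_{12}^2P_1+h_{22}^2P_2.
\end{gather*}

The variance of a random vector $U\in\mathbb{R}^n$ means $\sigma^2(U)=\frac1n\E\|U-\E U\|^2$. It is additive over independent summands, and \cite{CT}
\begin{align}
\label{MaxEnt}
h(U)\leq\frac n2\log\bigl(2\pi e\,\sigma^2(U)\bigr),
\end{align}
with equality for i.i.d.\ Gaussian entries. All differential entropies below are finite, since each is that of a finite-variance vector plus an independent nondegenerate Gaussian vector.

\section{Treating interference as noise}
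\label{Schemes}
Both schemes use Gaussian codes. Under interference of power $x\geq0$, the P2P user obtains the rate
\begin{align}
\label{f}
f(x)=\gamma\left(\frac{P_3}{1+x}\right)=\frac12\int_1^{1+P_3}\frac{dt}{t+x}.
\end{align}

\subsection{SD-TIN}
All three users transmit all the time at full power, and receiver 1 decodes its two messages one after the other. This gives
\begin{align}
\label{SD}
\RSD=\gamma(P/N)+f(J).
\end{align}

\subsection{TDMA-TIN}
User 3 is always active with power $P_3$. The MAC users take turns, user $i\in\{1,2\}$ sending with power $P_i/\alpha_i$ for a fraction $\alpha_i$ of the time. This gives
\begin{align}
\label{TD}
\sum_{i=1}^2\alpha_i\left[\gamma\left(\frac{P_i}{\alpha_iN}\right)+f\left(\frac{h_{i2}^2P_i}{\alpha_i}\right)\right],
\end{align}
where a term with $\alpha_i=0$ is zero. The maximum of \eqref{TD} over $\alpha_1,\alpha_2\geq0$ with $\alpha_1+\alpha_2=1$ is denoted $\RTD$.

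\section{TDMA-TIN versus SD-TIN}
\label{Comparison}
The following is the result of \cite[Section IV]{CS}. We use the same time split, the one which achieves the sum-capacity of the MAC alone.

\begin{theorem}
\label{ThmComp}
For all gains and all positive powers, $\RTD\geq\RSD$. If $h_{12}^2\neq h_{22}^2$, the inequality is strict, and hence $C_\Sigma>\RSD$.
\end{theorem}
\begin{proof}
The function $f$ is strictly convex, because the integrand in \eqref{f} is strictly convex in $x$. For $\alpha_i=P_i/P$, the sum-rate \eqref{TD} is
\begin{align*}
\gamma(P/N)+\sum_{i=1}^2\frac{P_i}{P}f(h_{i2}^2P)\geq\gamma(P/N)+f(J)
\end{align*}
by Jensen's inequality, with equality only if $h_{12}^2=h_{22}^2$.
\end{proof}

In words, taking turns keeps the signal power at the MAC receiver constant, while the interference power at the P2P receiver fluctuates about its old value. A convex rate function gains from this fluctuation.

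\section{Sum-capacity upper bound}
\label{Upper}
We now turn to \cite[Theorem 1]{CS}.

\begin{theorem}
\label{ThmUB}
If $h_{31}^2\leq1$, then
\begin{align}
\label{UB}
C_\Sigma\leq\gamma\left(\frac{P_1+P_2}{1+h_{31}^2P_3}\right)+\gamma(P_3).
\end{align}
\end{theorem}
\begin{proof}
Write $g=h_{31}$, and reveal $X_1^n,X_2^n$ to receiver 2. By Fano's inequality, for some $\varepsilon_n\to0$,
\begin{align}
n(R_\Sigma-\varepsilon_n)&\leq I(X_1^n,X_2^n;Y_1^n)+I(X_3^n;X_3^n+Z_2^n)\nonumber\\
&=\bigl[h(Y_1^n)-h(Z_2^n)\bigr]\nonumber\\
\label{Fano}
&\quad+\bigl[h(X_3^n+Z_2^n)-h(gX_3^n+Z_1^n)\bigr].
\end{align}
The first bracket is at most $\frac n2\log(P+N)$ by \eqref{MaxEnt}.

For the second, let $U=(X_3^n+Z_2^n)/\sqrt{1+P_3}$, take an independent $W\sim\mathcal{N}(0,I_n)$, and rotate the pair:
\begin{align}
\label{Rot}
V=cU+sW,\qquad T=cW-sU.
\end{align}
Here $c=g\sqrt{(1+P_3)/N}$ and $s=\sqrt{(1-g^2)/N}$, so that $c^2+s^2=1$. A rotation preserves entropy, and therefore
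\begin{align}
\label{Key}
h(U)+h(W)=h(V,T)\leq h(V)+h(T).
\end{align}
Since $\sigma^2(T)\leq c^2+s^2=1$, we have $h(T)\leq h(W)$ by \eqref{MaxEnt}. Thus $h(U)\leq h(V)$. But
\begin{align*}
\sqrt N\,V=gX_3^n+gZ_2^n+\sqrt{1-g^2}\,W
\end{align*}
has the distribution of $gX_3^n+Z_1^n$. So the second bracket is
\begin{align*}
h\bigl(\sqrt{1+P_3}\,U\bigr)-h\bigl(\sqrt N\,V\bigr)\leq\frac n2\log\frac{1+P_3}{N}.
\end{align*}
Add the two bounds, divide by $n$, and let $n\to\infty$.
\end{proof}

\section{Discussion}
\label{Discussion}
The two proofs are complete, and do not depend on this section.

\subsection{Relation to earlier proofs}
In \cite{CS}, the SD-TIN rate of the P2P user is identified as the minimum of its TDMA-TIN rate over all schedules, attained at a second time split $\alpha_1=h_{12}^2P_1/J$. Our proof of Theorem \ref{ThmComp} involves one time split and no derivatives, and strictness comes with the inequality. This comparison is with the argument of \cite{CS}; we have not examined the proof of its later version in \cite{GCDS}.

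In Theorem \ref{ThmUB}, the difficulty is the non-Gaussian entropy that enters \eqref{Fano} with a minus sign. The worst case noise lemma, cited for this step in \cite{CS}, has two well-known short proofs. One applies data processing to the divergence from a Gaussian vector with the same covariance \cite[Proposition 8]{RioulIT}. The resulting Gaussian expression must then be maximized under the power constraint. The other rewrites the entropy difference through a conditional entropy, which is bounded by a conditional version of \eqref{MaxEnt}, that is, by linear estimation (see, e.g., \cite[Appendix B]{Nam}).

The second is the closest relative of our argument, since $-sT=U-cV$ is a linear estimation error. Normalizing first turns the change of variables into a rotation. There is then no estimator to find, no conditional variance to evaluate, and no covariance to optimize. The endpoints $g=0$ and $g^2=1$, and codes with nonzero mean or unused power, need no separate treatment.

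\subsection{Cross gains of equal magnitude}
The statement in \cite{CS} that SD-TIN is never optimal needs an exception, as the equal-gain example at the end of that paper shows. For instance, if $h_{12}=h_{22}=0$ and $h_{31}^2\leq1$, then \eqref{SD} meets \eqref{UB}.

Theorem \ref{ThmComp} also gives no strict inequality for $h_{12}=-h_{22}\neq0$. This case can be settled with \eqref{Key}. We perturb two Gaussian inputs in opposite directions so that the perturbations cancel to first order in their sum, an idea taken from Abbe and Zheng \cite{AZ} and Liu \cite{Liu}.

\begin{proposition}
If the powers are positive and $h_{12}\neq h_{22}$, then $C_\Sigma>\RSD$.
\end{proposition}
\begin{proof}
For independent inputs satisfying the power constraints, i.i.d.\ random coding with TIN achieves the sum-rate $I(X_1,X_2;Y_1)+I(X_3;Y_2)$ \cite{EK}. Keep $X_3\sim\mathcal{N}(0,P_3)$. For $j=1,2$, let $G_j\sim\mathcal{N}(0,P_j)$ have density $\phi_j$, and give $X_j$ the density $\phi_j\cdot(1+(-1)^j\delta u_j)$, where
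\begin{align*}
u_j(x)=e^{2/P_j}\sin(2x/P_j)-2e^{1/(2P_j)}\sin(x/P_j).
\end{align*}
This is a density for small $\delta>0$, as $u_j$ is bounded and odd. From
\begin{align*}
\E\bigl[e^{\mathrm{i}tG_j}\sin(bG_j)\bigr]=\mathrm{i}\,e^{-P_j(t^2+b^2)/2}\sinh(P_jbt)
\end{align*}
we obtain
\begin{align}
\label{CF}
\E e^{\mathrm{i}tX_j}=e^{-P_jt^2/2}\bigl(1+(-1)^j\mathrm{i}\delta\psi(t)\bigr),
\end{align}
where $\psi(t)=\sinh2t-2\sinh t$ is strictly increasing. Since $\psi(t)=O(t^3)$ near zero, $X_j$ has mean $0$ and variance $P_j$.

\emph{Receiver 1 loses $O(\delta^4)$.} Let $Y_{1G}$ be its output for the independent inputs $G_1,G_2,X_3$. The ratio of the densities of $Y_1$ and $Y_{1G}$ is
\begin{align*}
r(y)=\E\bigl[(1-\delta u_1(G_1))(1+\delta u_2(G_2))\mid Y_{1G}=y\bigr],
\end{align*}
a quadratic in $\delta$ with bounded coefficients. Its linear term vanishes, because by \eqref{CF} the characteristic function of $Y_1$ has no term linear in $\delta$. The two outputs have the same mean and variance, so $\log r\leq r-1$ gives
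\begin{align*}
h(Y_{1G})-h(Y_1)&=D(Y_1\|Y_{1G})\\
&\leq\E\bigl[(r(Y_{1G})-1)^2\bigr]=O(\delta^4),
\end{align*}
where $D$ is relative entropy. Hence $I(X_1,X_2;Y_1)=\gamma(P/N)-O(\delta^4)$.

\emph{Receiver 2 gains at least a multiple of $\delta^2$.} Use \eqref{Rot} with $n=1$ and
\begin{gather*}
U=\frac{Y_2-X_3}{\sqrt{1+J}},\qquad W=\frac{X_3}{\sqrt{P_3}},\\
(c,s)=\frac{(\sqrt{1+J},\sqrt{P_3})}{\sqrt{1+J+P_3}}.
\end{gather*}
Then $V=Y_2/\sqrt{1+J+P_3}$, and $T$ has mean $0$ and variance $1$. By \eqref{Key},
\begin{align*}
I(X_3;Y_2)-f(J)&=h(V)-h(U)\geq h(W)-h(T)\\
&=D(T\|W)\geq\tfrac12(\E\sin T)^2.
\end{align*}
The last step uses Pinsker's inequality $D(p\|q)\geq\frac12\|p-q\|_1^2$ \cite{CT} and $\E\sin W=0$. With $\tau=s/\sqrt{1+J}>0$, \eqref{CF} gives
\begin{align*}
\E\sin T=\delta e^{-1/2}\bigl(\psi(\tau h_{12})-\psi(\tau h_{22})\bigr),
\end{align*}
a nonzero multiple of $\delta$. For small $\delta$, the gain exceeds the loss.
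\end{proof}

\section{Conclusion}
\label{Conclusion}
The advantage of TDMA-TIN over SD-TIN in the PIMAC is the convexity of the P2P rate in the interference power. The sum-capacity bound for $h_{31}^2\leq1$ needs only one rotation beyond the tools of the single-user converse. For positive powers, SD-TIN can be optimal only if $h_{12}=h_{22}$, that is, only if both receivers see the MAC users through the sum $X_1+X_2$. The exact sum-capacity for unequal cross gains is not determined here.

\end{document}
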